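\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\begin{document}

\title{Serial Pricing in the Internet of Things: The Loss from Multiple Marginalization is Quasi-Polynomial under Randomly Perturbed Step Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Internet of Things (IoT) service needs inputs from several monopolistic providers. They may all bill the end-users (pull model), or one of them may buy from the rest and sell a bundle (push model). We study $n$ providers and a further arrangement, in which each provider bills the next (serial model). For the standard demand curves its equilibrium demand falls exponentially in $n$. We show that random noise in the demand curve, however small, removes the exponential loss. Take any step demand curve whose price points grow at most linearly and whose levels decay at least geometrically. Add i.i.d.\ integrable noise of bounded density to the logarithms of the levels. Then almost surely, for large $n$, every pure subgame perfect equilibrium has demand and total payoff at least $\exp(-O(\ln^3n))$. For Laplace noise the bound is $\exp(-O(\ln^2n\ln\ln n))$, and the exponent $2$ cannot be lowered.

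The noise does not rescue the other two models. For exponential or logit demand on an equally spaced price grid, with bounded noise, all their pure equilibria have demand $e^{-\Omega(n)}$. For these curves and large $n$, sequential pricing therefore almost surely beats simultaneous pricing, against the usual ranking. We also give two deterministic perturbations of linear demand. If an extra mass $\epsilon$ of end-users joins only at price zero, the advertisement revenue needed for a free service is bounded in $n$ in the serial model and linear in $n$ in the push model. Without advertisement, a suitable arbitrarily small smooth perturbation raises the serial demand from $2^{-n}$ to a constant independent of $n$.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
An IoT application relies on a service provider (IoTSP), a wireless carrier and a cloud, and often on further firms that own a platform, a data source or a patent. Each firm adds a margin and ignores the sales that this costs the others. The resulting loss, called multiple marginalization, goes back to Cournot \cite{cournot} and Spengler \cite{spengler}. Ghosh and Sarkar \cite{gs} asked which flow of payments gives an IoT service the widest reach, and how much advertisement revenue makes it free. They answered for three providers and linear demand. A policy maker needs to know which conclusions remain valid when there are many providers and the demand curve does not follow an exact formula. We show that the best known one, the exponential collapse of a long chain, does not.

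\subsection{Entities and Modes of Interaction}
In the \emph{pull} model of \cite{gs}, all providers quote prices to the end-users at once. In the \emph{push} model, the other providers quote prices to the IoTSP, which then prices the bundle. A hybrid of the two is also studied there. Advertisers pay only the IoTSP.

We add the \emph{serial} model. With three providers, the cloud bills the carrier, the carrier bills the IoTSP, and the IoTSP bills the end-users. The existing theory suggests that this arrangement should be avoided. With $n$ providers, demand $1-P$ at price $P$ and no advertisement, the pull, push and serial models reach the fractions $1/(n+1)$, $1/(2n)$ and $2^{-n}$ of the end-users.

\subsection{Technical Challenges and Objectives}
The formula $2^{-n}$ comes from first order conditions. Every stage of the chain differentiates the demand curve once more, so a small irregularity is amplified from stage to stage. Soon a provider prefers to skip a whole range of prices. The first order conditions then fail for its suppliers, and the skipped ranges keep merging as we move upstream. We need a method that does not track these ranges. Our questions are the following.
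\begin{itemize}
\item How fast does the demand of a long chain fall when the demand curve is slightly irregular?
\item Can the serial model reach more end-users than the push and pull models, or support a free service with less advertisement revenue?
\end{itemize}

\subsection{Our Contributions}
\subsubsection{Problem Formulation}
We use smoothed analysis \cite{st}. An adversary chooses a step demand curve subject only to a tail condition. Nature multiplies each demand level by an independent random factor. The providers observe the resulting curve and play the pricing game in pure strategies (Section~\ref{sec:players}). No concavity or hazard rate condition is imposed.

\subsubsection{Results}
For the serial model we prove the following (Section~\ref{sec:serial}).
\begin{itemize}
\item Fix a curve and a noise law as in Definition~\ref{def:noise}. Almost surely, for large $n$, every subgame perfect Nash equilibrium (SPNE) has demand and total payoff at least $\exp(-O(\ln^3n))$. With Laplace noise the bound is $\exp(-O(\ln^2n\ln\ln n))$ (Theorem~\ref{thm:as}, our main result). Theorem~\ref{thm:finite} is a version for finite $n$.
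\item For some curves, with bounded or Laplace noise and with probability close to one, the demand is at most $\exp(-\Omega(\ln^2n/\ln\ln n))$ (Theorem~\ref{thm:tight}). Under Laplace noise the worst rate of loss is thus $\exp((\ln n)^{2+o(1)})$.
\end{itemize}
We then compare the models (Section~\ref{sec:compare}).
\begin{itemize}
\item For exponential or logit demand on an equally spaced grid, with bounded noise, the push and pull models still lose exponentially (Theorem~\ref{thm:pushpull}). For large $n$ the worst serial equilibrium almost surely beats all their equilibria (Corollary~\ref{cor:rank}).
\item For linear demand with an extra mass $\epsilon$ of end-users at price zero, we find the exact advertisement revenue needed for a free service. It is bounded in $n$ in the serial model. If $\epsilon$ is at least $0.1\%$ of the market, it is lower than in the push model already for three providers (Theorem~\ref{thm:free}).
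\item Without advertisement, for each $\ell\ge2$ some curve within $C^\ell$ distance $\zeta$ of the linear one gives serial demand $\Omega(1/\ln(1/\zeta))$ for all $n$, and push and pull demand at most $2/n$ (Theorem~\ref{thm:smooth}).
\end{itemize}
The constants in Theorem~\ref{thm:as} grow as the noise shrinks, so that theorem concerns long chains. Theorems~\ref{thm:free} and~\ref{thm:smooth} hold for every $n\ge3$, but for particular perturbations.

\subsection{Related Literature}
The closest work is by Hinnosaar \cite{hin}, who solves price setting on general networks of influence. He assumes that $-D/D'$, where $D$ is the demand, is strictly decreasing and has derivatives of alternating sign up to the depth of the network. Linear and logit demand qualify. Under this assumption he shows that sequential moves magnify the loss of simultaneous pricing. Fabinger and Weyl \cite{fw} treat chains with many layers by iterating marginal revenue, and Perakis and Roels \cite{pr} bound the price of anarchy of supply chains. Babaioff, Blumrosen and Nisan \cite{bbn} allow arbitrary step demand, for two sellers who move simultaneously. In quantity competition, Hinnosaar \cite{hin2} shows that a small ripple on linear demand can change the leader's action considerably. We know of no earlier subexponential guarantee for long pricing chains under perturbed demand.

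Our derived demand is Myerson's ironed marginal revenue \cite{myerson}, applied repeatedly. We reduce the analysis of the chain to counting the left-to-right maxima of a sequence. Smoothed counts of such maxima were studied in \cite{bbm,damerow}, and one of our two counts adapts the first moment bound for increasing subsequences \cite{hammersley}. The reduction and the scaling property behind it (Lemma~\ref{lem:scale}) are the new ingredients. The jump of demand at price zero is documented in \cite{sma}.

\emph{All proofs are in the Appendix.}

\section{Players, Decision Variables and Parameters}\label{sec:players}
There are $n\ge3$ providers with zero costs, and provider~1 is the IoTSP. Provider $j$ decides a real price $p_j\ge0$ per end-user. The IoTSP also receives an advertisement revenue $r\ge0$ per end-user, which is the parameter $ba_1$ of \cite{gs}.

A function $F:\mathbb R\to[0,\infty)$ is \emph{admissible} if it is bounded, nonincreasing and left-continuous, and $wF(w)\to0$ as $w\to\infty$. When an end-user pays $P$ in total, the demand is $D(P)$. We take $D$ admissible and constant on $(-\infty,0]$, with $D(0)>0$.

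In the pull model the prices are chosen simultaneously, $P=\sum_jp_j$, and the IoTSP earns $(p_1+r)D(P)$. In the push model providers $2,\dots,n$ move simultaneously. The IoTSP then chooses $P=p_1$ and earns $(P+r-\sum_{j\ge2}p_j)D(P)$. In both models provider $j\ge2$ earns $p_jD(P)$. The \emph{total payoff} is $(P+r)D(P)$. Its maximum $R^*$ is the payoff of an integrated monopolist. All equilibria in this paper are in pure strategies.

\begin{defn}\label{def:noise}
A \emph{nominal curve} is a finite or infinite list of price points $0<v_1<v_2<\cdots$ and positive levels $\bar q_1\ge\bar q_2\ge\cdots$ such that, for some $A,\gamma>0$,
\[
v_k\le Ak,\qquad \bar q_k\le Ae^{-\gamma k}\qquad\text{for all }k.
\]
The \emph{noise} is an i.i.d.\ sequence $\xi_k$ with $\mathbb E|\xi_k|<\infty$ and a density bounded by some $\phi\ge1$. The \emph{perturbed demand} is
\[
D(P)=\sup\{q_k:v_k\ge P\},\qquad q_k=\bar q_ke^{\xi_k},
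\]
where $\sup\emptyset=0$. \emph{Laplace noise} has density $e^{-|x|/\sigma}/(2\sigma)$ with $0<\sigma\le1$; for it we take $\phi=1/\sigma$.
\end{defn}
The definition covers any demand with an exponentially decaying tail sampled at equally spaced prices, such as whole cents. It also covers linear demand sampled at geometrically spaced quantities. We write $u_k=v_k+r$ and $R_k=u_kq_k$, so that $R^*=\max_kR_k$. Almost surely $\xi_k=o(k)$. Hence $D$ is admissible and
\begin{equation}\label{eq:tail}
R_k\le e^{-\gamma k/2}\quad\text{for all large }k.
\end{equation}

\section{Serial Model}\label{sec:serial}
\subsection{System Model}
The providers move in the order $n,n-1,\dots,1$, and each observes the earlier prices. Provider $j\ge2$ bills provider $j-1$, and the end-users pay $P=p_1$. With $p_{n+1}=0$, the payoffs are
\[
U_1=(P+r-p_2)D(P),\qquad U_j=(p_j-p_{j+1})D(P)\quad(j\ge2).
\]
They again sum to $(P+r)D(P)$.

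\subsection{Results}
The analysis has three parts.
\begin{itemize}
\item We describe the equilibrium demand for an arbitrary curve (Lemma~\ref{lem:spne}).
\item We give each price point a \emph{lifetime}, the length of the longest chain that it can pay for (Lemma~\ref{lem:class}). Up to rounding, the lifetime grows at least in proportion to the demand at that point (Lemma~\ref{lem:scale}).
\item Noise therefore spreads the lifetimes out on a logarithmic scale. As the chain grows to length $n$, the end-user price changes only a polylogarithmic number of times, and each change costs only a polynomial factor (Theorems~\ref{thm:finite} and~\ref{thm:as}).
\end{itemize}

\subsubsection{Equilibrium Price}
For an admissible $F$ put $F_0=F$, and for $j\ge1$ put
\[
\Pi^F_j(c)=\max_{w\ge c}\,(w-c)F_{j-1}(w),\qquad F_j(c)=-(\text{left derivative of }\Pi^F_j\text{ at }c).
\]
For the game we use $S(w)=D(w-r)$ and write $\Pi_j=\Pi^S_j$.

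\begin{Lemma}\label{lem:spne}
Each $F_j$ is admissible and each $\Pi_j^F$ is convex and nonincreasing, with $\Pi^F_j(c)=\int_c^\infty F_j$. Both are nonincreasing in $j$. In every SPNE of the serial model, after any history in which provider $j$ is charged $c$, the demand lies in $[S_j(c+),S_j(c)]$. There is an SPNE in which it always equals $S_j(c)$.
\end{Lemma}

Next we single out one price point. Let $B$ be admissible; it represents the demand available at the higher prices. For $q>\sup B$ and $u\in\mathbb R$, define $x_j=x_j(q)$ by
\begin{equation}\label{eq:rec}
x_0=u,\qquad x_j+\frac{\Pi^B_j(x_j)}{q}=x_{j-1}.
\end{equation}
The left side is continuous in $x_j$ with slope at least $1-\sup B/q>0$. So $x_j$ is well defined and nonincreasing in $j$. Equation \eqref{eq:rec} says that the margin $x_{j-1}-x_j$ earns provider $j$ exactly what it could get by moving to a higher price.

\begin{Lemma}\label{lem:class}
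Let $F$ be admissible, with $F=B$ on $(u,\infty)$ and $F(u)\ge q$. Then $F_j(x_j)\ge q$ for all $j$. If moreover $F=q$ on $(-\infty,u]$, then for $j\ge1$
\[
\big(F_j(c),\Pi^F_j(c)\big)=
\begin{cases}
\big(q,\;q(x_{j-1}-c)\big)&\text{if }c\le x_j,\\
\big(B_j(c),\;\Pi^B_j(c)\big)&\text{if }c>x_j.
\end{cases}
\]
\end{Lemma}

For $u>0$ the \emph{lifetime} is $N(q)=\sup\{j\ge0:x_j(q)\ge0\}$, possibly infinite. For $q\le\sup B$ we set $x_j(q)=-\infty$ for $j\ge1$, so that $N(q)=0$.

\begin{Lemma}\label{lem:scale}
Fix $B$ and $u>0$. For all $q>0$, $\lambda\ge1$ and $j\ge1$,
\[
N(\lambda q)\ge\lfloor\lambda N(q)\rfloor,\qquad u-x_j(\lambda q)\le\frac{u-x_j(q)}{\lambda}.
\]
\end{Lemma}

For step demand let $S^k(w)=\sup\{q_l:l\ge k,\ u_l\ge w\}$, so that $S^1=S$. Let $x_j^k$ and $N_k$ be the values of $x_j$ and $N$ for $B=S^{k+1}$, $u=u_k$ and $q=q_k$. They depend only on the levels $q_l$ with $l\ge k$.

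\subsubsection{Payoffs of Providers and Demand of End-Users}
Throughout, $C$ denotes a sufficiently large absolute constant.

\begin{Theorem}\label{thm:finite}
Consider a perturbed demand with at least $M\ge1$ price points. Let $0<\delta\le1/2$ and $\theta=\delta/(4nM\phi)$. Let
\[
L=C\Big(\sqrt{M\phi\ln n}+\ln\frac n\delta\Big),\qquad\text{or, for Laplace noise,}\qquad L=\frac{C\ln n}{\sigma}\,\ln\frac{M\ln n}{\sigma\delta}.
\]
With probability at least $1-\delta$ the following holds. If $R_l<\theta^LR^*$ for all $l>M$, then there is $k\le M$ such that every SPNE has end-user price $v_k$, demand $q_k=S_n(0+)$ and total payoff
\[
R_k\ge\theta^LR^*.
\]
\end{Theorem}
If there are exactly $M$ price points, the condition on $l>M$ is empty. The guaranteed share of $R^*$ then does not depend on the price points, the nominal levels or $r$.

\begin{Theorem}\label{thm:as}
Fix a nominal curve, a noise law and $r\ge0$. Almost surely, for all large $n$, the demand and the total payoff in every SPNE of the serial model are at least
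\[
\exp\big(-C\phi\gamma^{-1}\ln^3n\big).
\]
For Laplace noise they are at least $\exp\big(-C\sigma^{-1}\ln^2n\,\ln\ln n\big)$.
\end{Theorem}

Discreteness alone does not give this. Take $v_k=k\tau$ and $q_k=e^{-\gamma k}$ with no noise. The number $m=\tau/(e^\gamma-1)$ satisfies $m=\max_{i\ge1}e^{-\gamma i}(i\tau+m)$. Induction on $j$ with \eqref{eq:rec} and Lemma~\ref{lem:class} gives $x^k_j=u_k-jm$, so the demand is $e^{-\Theta(n)}$.

The next theorem shows that no polynomial bound holds for all nominal curves.

\begin{Theorem}\label{thm:tight}
Let $r=0$ and $\delta>0$, and let the noise be bounded or Laplace. There is a nominal curve with all $v_k<1$ for which the following holds with probability at least $1-\delta$. For all large $n$, the demand and the total payoff in every SPNE of the serial model are at most $\exp\big(-\ln^2n/(C\ln\ln n)\big)$.
\end{Theorem}

\section{Comparison among Different Models}\label{sec:compare}
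We first compare the models under random noise, and then under two deterministic perturbations of the linear demand of \cite{gs}. Table~\ref{tab:demand} collects the bounds on the demand.

\begin{table}[h]
\caption{Equilibrium demand with $n$ providers. The first row is classical and omits equilibria with no sales.}\label{tab:demand}
\centering
\begin{tabular}{|l|c|c|c|}\hline
Demand curve&Pull&Push&Serial\\\hline
Linear, $r=0$&$1/(n+1)$&$1/(2n)$&$2^{-n}$\\\hline
Nearly linear curve of Theorem~\ref{thm:smooth}, $r=0$&$\le2/n$&$\le2/n$&$\Omega(1)$\\\hline
Exponential or logit on a grid, bounded noise&$e^{-\Omega(n)}$&$e^{-\Omega(n)}$&$e^{-O(\ln^3n)}$\\\hline
\end{tabular}
\end{table}

\subsection{The Demand of End-Users under Noise}
Exponential and logit demand, sampled on a grid of step $\tau$, satisfy
\begin{equation}\label{eq:grid}
v_k=k\tau,\qquad A^{-1}e^{-\gamma k}\le\bar q_k\le Ae^{-\gamma k}\qquad(k=1,2,\dots).
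\end{equation}

\begin{Theorem}\label{thm:pushpull}
Assume \eqref{eq:grid} and fix $r\ge0$. Let the noise be bounded or Laplace, and put $\beta=0$ or $\beta=2\sigma$, respectively. Almost surely there is $c_0>0$ such that, for all large $n$, every Nash equilibrium of the pull model and every SPNE of the push model has demand and total payoff at most $\exp\big(-c_0n^{1/(1+3\beta)}\big)$.
\end{Theorem}

Theorems~\ref{thm:as} and~\ref{thm:pushpull} immediately give the following.
\begin{corollary}\label{cor:rank}
Under the assumptions of Theorem~\ref{thm:pushpull}, almost surely for all large $n$, every SPNE of the serial model has a higher demand, a lower end-user price and a higher total payoff than every equilibrium of the push and pull models.
\end{corollary}
Intuitively, a price point that one provider skips is unavailable to everyone upstream. A provider far up the chain can then raise its margin only by causing a large drop in sales, so it accepts a small margin. In the push and pull models there is at most one round of such skipping.

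\subsection{Advertisement Revenue Needed for a Free Service}
Let $D(P)=\max\{1-P,0\}$ for $P>0$ and $D(0)=1+\epsilon$, where $\epsilon>0$. Define
\begin{equation}\label{eq:y}
y_j=(1+\epsilon)2^j\Big[1-\Big(\frac{\epsilon}{1+\epsilon}\Big)^{2^{-j}}\Big].
\end{equation}

\begin{Theorem}\label{thm:free}
For this demand, the serial model has an SPNE with $P=0$ if and only if
\[
r\ge r_{\rm serial}:=y_n-1,
\]
and if $r>r_{\rm serial}$ every SPNE has $P=0$. The push model has an SPNE with $P=0$ if and only if
\[
r\ge r_{\rm push}:=y_1-1+(n-1)(y_2-y_1).
\]
The pull model has no equilibrium with $P=0$. Moreover, $r_{\rm serial}<(1+\epsilon)\ln(1+1/\epsilon)-1$ for all $n$. If $\epsilon/(1+\epsilon)>(\sqrt2-1)^8\approx0.00087$, then $r_{\rm serial}<r_{\rm push}$ for all $n\ge3$.
\end{Theorem}
As $\epsilon\to0$ the thresholds tend to $2^n-1$ and $2n-1$. For $n=3$ the latter is the threshold $5D_{\max}/d$ of \cite{gs}, in units where $D_{\max}=d=1$.

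\subsection{Smooth Demand}
Jumps in the demand curve are not needed for the reversal.

\begin{Theorem}\label{thm:smooth}
Let $r=0$ and let $\ell\ge2$ be an integer. There is $c_\ell>0$ with the following property. For every sufficiently small $\zeta>0$ there is an inverse demand $\psi\in C^\ell[0,1]$ with $\|\psi(z)-(1-z)\|_{C^\ell}\le\zeta$ such that, for every $n\ge3$:
\begin{itemize}
\item every SPNE of the serial model has demand at least $c_\ell/\ln(1/\zeta)$;
\item every equilibrium of the push or pull model has demand at most $2/n$.
\end{itemize}
\end{Theorem}
Being $C^2$-close to linear, this demand is log-concave and has decreasing marginal revenue. These usual conditions therefore cannot replace the higher order assumption in the ranking of \cite{hin}.

\section{Numerical Results}
Table~\ref{tab:free} evaluates the formulas of Theorem~\ref{thm:free}. With ten providers, an extra $0.1\%$ of end-users at price zero lowers the serial threshold from $1023$ to less than $6$.

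\begin{table}[h]
\caption{Advertisement revenue per end-user needed for a free service.}\label{tab:free}
\centering
\begin{tabular}{|c|cc|cc|cc|}\hline
&\multicolumn{2}{c|}{$n=3$}&\multicolumn{2}{c|}{$n=10$}&\multicolumn{2}{c|}{$n\to\infty$}\\
$\epsilon$&Push&Serial&Push&Serial&Push&Serial\\\hline
$\to0$&5&7&19&1023&$\infty$&$\infty$\\
$0.001$&3.65&3.63&13.12&5.89&$\infty$&5.92\\
$0.01$&2.71&2.54&9.34&3.65&$\infty$&3.66\\
$0.1$&1.43&1.28&4.56&1.63&$\infty$&1.64\\\hline
\end{tabular}
\end{table}

\section{Future Work}
For bounded noise our bounds leave the exponent of $\ln n$ between $2$ and $3$. For the particular curves \eqref{eq:grid} we do not know whether the loss is polynomial in $n$. It would also be useful to treat demand generated by a finite sample of end-users, competition within a stage, and providers who know the demand curve only approximately.

\appendix
Appendix~\ref{app:serial} proves the results of Section~\ref{sec:serial}, and Appendix~\ref{app:compare} those of Section~\ref{sec:compare}.

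\subsection{Proofs of Results in Section~\ref{sec:serial}}\label{app:serial}
\textit{Proof of Lemma~\ref{lem:spne}:}
We analyze one stage (Step 1), construct an SPNE (Step 2), and then treat all SPNEs (Step 3).

\emph{Step 1:} The function $(w-c)F(w)$ is upper semicontinuous on $[c,\infty)$ and vanishes at infinity, so it has a smallest maximizer $w(c)$. The function $\Pi^F_1$ is the supremum of the affine functions $c\mapsto(w-c)F(w)$, $w\in\mathbb R$. It is therefore convex and nonincreasing. It tends to $0$, which gives the integral formula.

For each maximizer $w$, the number $-F(w)$ is a subgradient of $\Pi_1^F$ at $c$. Hence $F(w(c))\le F_1(c)$. Suppose $F_1(c)>0$ and let $c_i\uparrow c$. By convexity $F(w(c_i))\ge F_1(c)$, so the $w(c_i)$ are bounded. By upper semicontinuity, a limit point $w$ is a maximizer at $c$ with $F(w)\ge F_1(c)$. In all cases, then,
\begin{equation}\label{eq:env}
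F_1(c)=F(w(c))\le F(c).
\end{equation}
As minus the left derivative of a convex function, $F_1$ is nonincreasing and left-continuous. So it is admissible. Iterating gives the claims about $F_j$ and $\Pi_j^F$.

\emph{Step 2:} Regard the IoTSP as choosing $w=p_1+r\ge r$. Since $S$ is positive and constant on $(-\infty,r]$, the constraint $w\ge r$ excludes no maximizer. Let provider $j$, when charged $c$, choose the smallest maximizer of $(w-c)S_{j-1}(w)$ on $[c,\infty)$. By \eqref{eq:env} and induction the resulting demand is $S_j(c)$, and each choice is a best response.

\emph{Step 3:} Fix any SPNE and a history in which provider $j$ is charged $c$. By induction, the choice $w$ leads to a demand in $[S_{j-1}(w+),S_{j-1}(w)]$. A price just below $w$ thus sells at least $S_{j-1}(w)$, so the supremum of the provider's payoff is $\Pi_j(c)$. Its equilibrium choice $w$ and the resulting demand $Q$ satisfy $(w-c)Q=\Pi_j(c)$, and $(w-c')Q\le\Pi_j(c')$ for all $c'$. So $-Q$ is a subgradient of $\Pi_j$ at $c$, that is, $Q\in[S_j(c+),S_j(c)]$.\qed

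\textit{Proof of Lemma~\ref{lem:class}:}
We show by induction that there is $b_j\ge x_j$ with $F_j(b_j)\ge q$ and $F_j=B_j$ on $(b_j,\infty)$. We start from $b_0=u$. Given $b_{j-1}$, let
\[
\Lambda(c)=\sup_{w\le b_{j-1}}(w-c)F_{j-1}(w).
\]
We have $F_{j-1}\ge B_{j-1}$, with equality to the right of $b_{j-1}$. Hence $\Pi^F_j=\max\{\Lambda,\Pi^B_j\}$.

The convex function $\Lambda$ has slopes at most $-q$, while $\Pi^B_j$ has slopes at least $-\sup B>-q$. So $\Lambda-\Pi^B_j$ is strictly decreasing and has a unique zero $b_j$. Also $b_j\ge x_j$, because $\Lambda(x_j)\ge q(x_{j-1}-x_j)=\Pi^B_j(x_j)$. Thus $\Pi_j^F=\Lambda$ on $(-\infty,b_j]$ and $\Pi_j^F=\Pi_j^B$ on $[b_j,\infty)$. Taking left derivatives completes the induction.

If $F=q$ on $(-\infty,u]$, the same induction gives $\Lambda(c)=q(x_{j-1}-c)$ and $b_j=x_j$.\qed

\textit{Proof of Lemma~\ref{lem:scale}:}
Both claims are trivial if $q\le\sup B$, so assume $q>\sup B$. We view \eqref{eq:rec} as an implicit Euler scheme with step $1/q$ and compare it with the scheme of step $1/(\lambda q)$. Write $x_j=x_j(q)$, and let $X$ be the piecewise linear function with $X(j)=x_j$. On $[j-1,j]$ it decreases at the rate $\Pi^B_j(x_j)/q$.

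\emph{Step 1:} We claim that for every integer $i\ge1$ and $t=i/\lambda$,
\begin{equation}\label{eq:euler}
\lambda q\,\big(X(t-1/\lambda)-X(t)\big)\ge\Pi^B_i(X(t)).
\end{equation}
Let $j=\lceil t\rceil\le i$. If $t-1/\lambda\ge j-1$, the left side equals $\Pi^B_j(x_j)$. Then \eqref{eq:euler} holds because $j\le i$ and $x_j\le X(t)$.

Otherwise $j\ge2$ and $\alpha:=\lambda(t-j+1)\in(0,1)$. The left side equals
\[
(1-\alpha)\Pi^B_{j-1}(x_{j-1})+\alpha\Pi^B_j(x_j).
\]
Since $\Pi^B_{j-1}\ge\Pi^B_j\ge\Pi^B_i$ and $\Pi^B_i$ is convex, this is at least $\Pi^B_i(X(j-1+\alpha))$. Finally $j-1+\alpha\ge t$, so $X(j-1+\alpha)\le X(t)$, and \eqref{eq:euler} follows.

\emph{Step 2:} We show $x_i(\lambda q)\ge X(i/\lambda)$ by induction, with equality at $i=0$. The map $G_i(x)=x+\Pi^B_i(x)/(\lambda q)$ is strictly increasing, and \eqref{eq:euler} gives
\[
G_i(X(i/\lambda))\le X((i-1)/\lambda)\le x_{i-1}(\lambda q)=G_i(x_i(\lambda q)).
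\]
Since $X(t)\ge0$ for $t\le N(q)$, the first claim follows.

\emph{Step 3:} By Step 2, $x_i(\lambda q)\ge x_i(q)$. Summing \eqref{eq:rec},
\[
\lambda q\,(u-x_j(\lambda q))=\sum_{i\le j}\Pi^B_i(x_i(\lambda q))\le\sum_{i\le j}\Pi^B_i(x_i(q))=q\,(u-x_j(q)).
\]
This is the second claim.\qed

\textit{Proof of Theorem~\ref{thm:finite}:}
We express the equilibrium through the lifetimes (Step 1) and exclude near ties (Step 2). We then bound the number of price changes (Step 3) and the loss at each change (Step 4). Let $\mathcal F_k$ be the $\sigma$-field generated by $(\xi_l)_{l>k}$. Given $\mathcal F_k$, the function $S^{k+1}$ is fixed, so Lemma~\ref{lem:scale} describes how $x^k_j$ and $N_k$ depend on $\xi_k$.

\emph{Step 1:} If $N_k<j$, then $S^k_j=S^{k+1}_j$ and $\Pi_j^{S^k}=\Pi_j^{S^{k+1}}$ on $[0,\infty)$. This is Lemma~\ref{lem:class} when $q_k>\sup S^{k+1}$, and otherwise $S^k=S^{k+1}$. Let $k_j$ be the smallest $k\le M$ with $N_k\ge j$. If there is no such $k$, then
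\begin{equation}\label{eq:none}
\Pi_j(0)=\Pi^{S^{M+1}}_j(0)\le\Pi^{S^{M+1}}_1(0)=\max_{l>M}R_l,
\end{equation}
where an empty maximum is $0$. If $k=k_j$ exists, Lemma~\ref{lem:class} gives
\begin{equation}\label{eq:some}
S_j=q_k\ \text{ on }[0,x^k_j],\qquad \Pi_j(0)=q_kx^k_{j-1}\le R_k.
\end{equation}

\emph{Step 2:} Fix $k$ and $j$, and condition on $\mathcal F_k$. Suppose that two values $q$ and $\lambda q$ of $q_k$, with $\lambda\ge1$, both give $x^k_j\in[0,\theta u_k)$. Lemma~\ref{lem:scale} yields $1-\theta<1/\lambda$, so $\ln\lambda\le2\theta$. The event $x^k_j\in[0,\theta u_k)$ thus has probability at most $2\theta\phi$. By a union bound, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:noties}
x^k_j\ge0\ \Longrightarrow\ x^k_j\ge\theta u_k\qquad\text{for all }k\le M,\ 1\le j\le n.
\end{equation}

\emph{Step 3:} Call $k\le M$ a \emph{record} if $1\le N_k<n$ and $N_k>N_l$ for all $l<k$. We show that with probability at least $1-\delta/2$ there are at most $L$ records.

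For $\eta\in(0,1]$ put
\[
a_0=\lceil1/\eta\rceil,\qquad a_{i+1}=\lfloor(1+\eta)a_i\rfloor,\qquad J=\lfloor4\eta^{-1}\ln n\rfloor.
\]
Since $\eta a_i\ge1$, we have $a_{i+1}\ge(1+\eta/2)a_i\ge e^{0.4\eta}a_i$, and so $a_J\ge n$. Call $[a_i,a_{i+1})$, for $0\le i<J$, the $i$th \emph{bin}. Records have distinct integer lifetimes, so fewer than $1/\eta$ of them have a lifetime outside the bins. By Lemma~\ref{lem:scale}, given $\mathcal F_k$,
\begin{equation}\label{eq:shift}
N_k\ge a_i\text{ at }\xi_k=t\quad\Longrightarrow\quad N_k\ge a_{i+1}\text{ at every }\xi_k\ge t+\eta.
\end{equation}

\emph{Step 3a (general noise):} Let $m=\lceil11\sqrt{M\phi\ln n}+4\ln n+\ln(2/\delta)\rceil$ and $\eta=4\ln n/m$, so that $J=m$. By \eqref{eq:shift}, $N_k$ falls in a given bin with conditional probability at most $\phi\eta$. We condition successively from the largest index down. The lifetimes of $m$ given indices then fall in $m$ prescribed bins with probability at most $(\phi\eta)^m$.

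The bins of successive records form a nondecreasing sequence, and there are $\binom{2m-1}{m}\le4^m$ such sequences of length $m$. The probability that the bins hold $m$ or more records is therefore at most
\[
\binom Mm4^m(\phi\eta)^m\le\Big(\frac{16eM\phi\ln n}{m^2}\Big)^m\le e^{-m}\le\frac\delta2.
\]
Otherwise there are fewer than $m+1/\eta\le2m\le L$ records.

\emph{Step 3b (Laplace noise):} Let $\eta=\sigma$ and fix a bin $i$. Call $k$ a \emph{visit} if $N_k\ge a_i$, and a \emph{low visit} if also $N_k<a_{i+1}$. The Laplace density $f$ satisfies $f(t+\sigma)\ge f(t)/e$. So \eqref{eq:shift} gives
\[
\Pr(k\text{ is a low visit}\mid\mathcal F_k)\le(1-1/e)\Pr(k\text{ is a visit}\mid\mathcal F_k).
\]
Let $E(k,m)$ be the event that the scan $k,k-1,\dots,1$ meets at least $m$ visits and the first $m$ of them are low. We claim that $\Pr(E(k,m)\mid\mathcal F_k)\le(1-1/e)^m$. This is clear if $k=0$ or $m=0$. Otherwise let $\pi$ be the conditional probability that $k$ is a visit. Induction on $k$ bounds the probability by
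\[
(1-\pi)(1-1/e)^m+\pi(1-1/e)(1-1/e)^{m-1}=(1-1/e)^m.
\]
Suppose that bin $i$ holds at least $m$ records, and let $k$ be the largest of them. All $l\le k$ have $N_l<a_{i+1}$, so $E(k,m)$ occurs. Take $m=\lceil3\ln(2JM/\delta)\rceil$. The probability that some bin holds $m$ or more records is at most $JM(1-1/e)^m\le\delta/2$. Otherwise there are fewer than $Jm+1/\sigma\le L$ records.

\emph{Step 4:} Assume that \eqref{eq:noties} holds, that there are at most $L$ records, and that $\max_{l>M}R_l<\theta^LR^*$. Let $s_j\le L$ be the number of records with lifetime below $j$. We show by induction on $j\le n$ that $k_j$ exists and $R_{k_j}\ge\theta^{s_j}R^*$.

For $j=1$ this follows from $\Pi_1(0)=R^*$, \eqref{eq:none} and \eqref{eq:some}. Now let $j<n$ and $k=k_j$. If $N_k>j$, then $k_{j+1}=k$ and there is nothing to prove. Otherwise $k$ is a record with lifetime $j$, so $s_{j+1}=s_j+1$. Provider $j+1$ can charge $x^k_j$, so \eqref{eq:some} and \eqref{eq:noties} give
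\[
\Pi_{j+1}(0)\ge q_kx^k_j\ge\theta R_k\ge\theta^{s_{j+1}}R^*>\max_{l>M}R_l.
\]
By \eqref{eq:none}, $k_{j+1}$ exists. By \eqref{eq:some}, $R_{k_{j+1}}\ge\Pi_{j+1}(0)$. This completes the induction.

For $k=k_n$ we have $x^k_n>0$, so $S_n(0+)=S_n(0)=q_k$. By Lemma~\ref{lem:spne} every SPNE has demand $q_k$. The IoTSP must charge the highest price that yields this demand. Since $N_k\ge1$ implies $q_k>q_l$ for all $l>k$, that price is $v_k$.\qed

\textit{Proof of Theorem~\ref{thm:as}:}
We apply Theorem~\ref{thm:finite} along the powers of two (Step 1) and then fill in the other values of $n$ (Step 2).

\emph{Step 1:} Let $C_1$ be the constant of Theorem~\ref{thm:finite}. Take $n=2^i$ and $\delta=i^{-2}$ for $i\ge2$. For general noise take $M=\lceil25C_1^2\phi\gamma^{-2}\ln^3n\rceil$. Then $\ln(1/\theta)\sim\ln n$ and $L\sim5C_1^2\phi\gamma^{-1}\ln^2n$, so $L\ln(1/\theta)\sim\gamma M/5$. For Laplace noise take $M=\lceil\ln^3n\rceil$. Then for large $n$,
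\[
L\ln(1/\theta)\le7C_1\sigma^{-1}\ln^2n\ln\ln n=o(M).
\]
In both cases \eqref{eq:tail} shows that, almost surely, the condition on $l>M$ holds for large $i$. (If there are fewer than $M$ price points, we replace $M$ by their number, which only improves the bound.) By the Borel--Cantelli lemma, almost surely for all large $i$,
\[
S_{2^i}(0+)\ge\frac{\theta^LR^*}{AM+r}.
\]

\emph{Step 2:} For $2^{i-1}<n\le2^i$, Lemma~\ref{lem:spne} shows that every SPNE has demand at least $S_n(0+)\ge S_{2^i}(0+)$. Since $D$ is constant on $[0,v_1]$, the IoTSP charges at least $v_1$. The total payoff is thus at least $v_1$ times the demand, and both bounds follow.\qed

\textit{Proof of Theorem~\ref{thm:tight}:}
We build a curve whose successive drops grow too fast for the noise to reorder them (Step 1), and then bound its lifetimes (Step 2).

\emph{Step 1:} Index the price points by $k\ge k_0$. Let $v_k=1-2^{-k}$, $\bar q_{k_0}=1$ and $\bar q_{k+1}/\bar q_k=(k!)^{-10}$. If $k_0$ is large, then with probability at least $1-\delta$ we have $|\xi_k|\le2\ln k$ for all $k\ge k_0$. We work on this event. Put $\rho_k=q_{k+1}/q_k$ and $T_k=\lceil4k/\rho_k\rceil$. For $k_0$ large and all $k\ge k_0$,
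\[
\rho_k<1,\qquad\frac{\rho_k}{\rho_{k+1}}\ge\frac{(k+1)^{10}}{(k+2)^8}\ge12k,\qquad T_k\le k^{11k}.
\]

\emph{Step 2:} Let $d^k_j=1-x^k_j\ge2^{-k}$. For $c\le1$ we have $\Pi^{S^{k+2}}_j(c)\le q_{k+2}(1-c)$. So \eqref{eq:rec} gives $(1-\rho_{k+1})d^{k+1}_j\le d^{k+1}_{j-1}$. By Bernoulli's inequality,
\[
d^{k+1}_j\le\tfrac34\,2^{-k}\qquad\text{for }j\le1/(3\rho_{k+1}),
\]
and this range includes all $j\le T_k-1$. By Lemma~\ref{lem:class}, $\Pi^{S^{k+1}}_j(c)\ge q_{k+1}(x^{k+1}_{j-1}-c)$. For $1\le j\le T_k$, equation \eqref{eq:rec} now gives
\[
d^k_j-d^k_{j-1}\ge\rho_k\big(d^k_j-d^{k+1}_{j-1}\big)\ge\rho_kd^k_j/4.
\]
Hence $d^k_j\ge e^{\rho_k/4}d^k_{j-1}$, and $d^k_{T_k}\ge2^{-k}e^k>1$. That is, $N_k<T_k$.

Let $K=\lfloor\ln n/(11\ln\ln n)\rfloor$. For large $n$, all $k\le K$ have $N_k<n$. As in Step 1 of the proof of Theorem~\ref{thm:finite}, $S_n(0)=S^{K+1}_n(0)\le q_{K+1}$. Since $\ln(1/q_{K+1})\sim5K^2\ln K$, Lemma~\ref{lem:spne} gives the bound on the demand. The total payoff is no larger, because nothing is sold at a price above $1$.\qed

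\subsection{Proofs of Results in Section~\ref{sec:compare}}\label{app:compare}
\textit{Proof of Theorem~\ref{thm:pushpull}:}
We estimate $S$ and $S_1$ (Step 1), and then let the cheapest provider deviate (Step 2). Put $\mu=\gamma/\tau$. The constants $K,K_1,K_2,K_3$ may depend on the realized curve and on $r$, but not on $n$ or $w$.

\emph{Step 1:} Almost surely $\sup_k(|\xi_k|-\beta\ln k)<\infty$. For Laplace noise this follows from the Borel--Cantelli lemma. Hence for $w\ge0$,
\begin{equation}\label{eq:two}
K^{-1}(1+w)^{-\beta}e^{-\mu w}\le S(w)\le K(1+w)^\beta e^{-\mu w}.
\end{equation}
For $T\ge2$, Lemma~\ref{lem:spne} gives
\[
S(w+3)\le\Pi_1(w+2)=\int_{w+2}^\infty S_1\le T\,S_1(w+2)+\int_{w+T}^\infty S.
\]
By \eqref{eq:two} the last integral is at most $K_1(1+w)^{2\beta}T^{-2}S(w+3)$. Choose $T=K_2(1+w)^\beta$, with $K_2$ so large that this is at most $S(w+3)/2$. Then $S_1(w+2)\ge S(w+3)/(2T)$, and by \eqref{eq:two},
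\begin{equation}\label{eq:ratio}
S(w)\le K_3(1+w)^{3\beta}S_1(w+2).
\end{equation}

\emph{Step 2:} Fix an equilibrium. Let $w=P+r$ in the pull model and $w=\sum_{j\ge2}p_j$ in the push model. In the latter case $P+r\ge w$, because the IoTSP earns $\Pi_1(w)>0$. In both models some provider $j\ge2$ has $p_j\le w/(n-1)$ and earns at most $wS(w)/(n-1)$.

If this provider raises its price by $1$, it earns at least $S(w+1)$ in the pull model and at least $S_1((w+1)+)$ in the push model. Both are at least $S_1(w+2)$. By \eqref{eq:ratio}, $n-1\le K_3(1+w)^{1+3\beta}$. For large $n$, \eqref{eq:two} bounds both $S(P+r)$ and $(P+r)S(P+r)$ by $e^{-\mu w/2}$, and the result follows.\qed

\textit{Proof of Theorem~\ref{thm:free}:}
We solve \eqref{eq:rec} (Step 1), derive the thresholds (Step 2), and compare them (Step 3).

\emph{Step 1:} Apply Lemma~\ref{lem:class} to $F=S$, with $q=1+\epsilon$, $u=r$ and $B(w)=\min\{1,(1+r-w)_+\}$. Write $y=1+r-c$. By induction, $B_j(c)=\min\{1,2^{-j}y_+\}$, and $\Pi^B_j(c)=2^{-j-1}y^2$ for $0\le y\le2^j$.

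Let $t_j=(\epsilon/q)^{2^{-j}}$. Then \eqref{eq:y} reads $y_j=q2^j(1-t_j)$, with $y_0=1$ and $y_j\le2^j$. Since $t_{j-1}=t_j^2$,
\[
m_j:=y_j-y_{j-1}=q2^{j-1}(1-t_j)^2=2^{-j-1}y_j^2/q.
\]
Hence $x_j=1+r-y_j$ solves \eqref{eq:rec}.

\emph{Step 2:} The price is zero exactly when the demand is $q$. By Lemma~\ref{lem:class}, $S_j(c)=q$ if and only if $c\le x_j$. Lemma~\ref{lem:spne}, with $j=n$ and $c=0$, now gives both claims about the serial model.

In the push model let $w=\sum_{j\ge2}p_j$. Provider $j\ge2$ in effect chooses $w$ at the cost $c_j=w-p_j$. This is the problem of provider~2 in the serial model, so the proof of Lemma~\ref{lem:spne} applies to it. Suppose that $P=0$ in an SPNE. Then $w\le x_1$ and $c_j\le x_2$ for all $j\ge2$. In fact $w=x_1$, since otherwise a provider could raise its price without losing demand. So $p_j\ge m_2$ for each $j\ge2$, and $x_1\ge(n-1)m_2$. This is the inequality $r\ge r_{\rm push}$.

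Conversely, suppose that this inequality holds. Let every $j\ge2$ charge $x_1/(n-1)$, and let the IoTSP play as in Step 2 of the proof of Lemma~\ref{lem:spne}. Then $P=0$ and $c_j\le x_2$. Each such provider earns $q(x_1-c_j)=\Pi_2(c_j)$, which is the most it can earn.

In the pull model, provider~2 earns nothing when $P=0$ and gains by charging $1/2$.

\emph{Step 3:} The inequality $1-t<\ln(1/t)$ gives $y_n<q\ln(q/\epsilon)$. Also $r_{\rm serial}-r_{\rm push}=\sum_{j=3}^n(m_j-m_2)$, and $m_j/m_{j-1}=2/(1+t_j)^2$. The $t_j$ increase with $j$. So if $t_3>\sqrt2-1$, every term of the sum is negative.\qed

\textit{Proof of Theorem~\ref{thm:smooth}:}
We construct a smooth curve (Step 1) whose derived demand after $h=\ell+1$ stages has the jump of Theorem~\ref{thm:free} (Step 2). We then bound the demand in the other two models (Step 3).

\emph{Step 1:} Let $\epsilon=\zeta^2$ and $z_0=2^{-h-1}/\big((1+\epsilon)\ln(1+1/\epsilon)\big)$. Define $g_h(z)=2^h(z-z_0)$ on $(z_0,(1+\epsilon)z_0]$, and $g_h=0$ elsewhere in $[0,1]$. Put
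\[
g_{j-1}(z)=\frac1z\int_0^zg_j\quad(1\le j\le h),\qquad \psi_j(z)=1-2^jz+g_j(z),\qquad\psi=\psi_0.
\]
Then $z\psi_{j-1}(z)=\int_0^z\psi_j$. The function $\psi_h$ is nonincreasing, and hence so are its successive averages $\psi_j$.

Each $g_j$ vanishes on $[0,z_0]$ and takes values in $[0,\epsilon]$. The function $g_{h-1}$ is continuous, and $zg_{j-1}'=g_j-g_{j-1}$ for $j<h$. Differentiating this identity repeatedly shows that $g_{h-1-i}\in C^i$, with norm $O_\ell(\epsilon z_0^{-i})$. Since $1/z_0=O_\ell(\ln(1/\zeta))$, for small $\zeta$ we get $\|g_0\|_{C^\ell}\le\zeta$ and $\|g_1\|_{C^1}\le\zeta$.

\emph{Step 2:} The demand is $D(P)=\sup\{z\in[0,1]:\psi(z)\ge P\}$. For $j\le h$ we have $S_j(c)=\sup\{z:\psi_j(z)\ge c\}$. Indeed, by induction,
\[
\Pi_j(c)=\max_z\,z(\psi_{j-1}(z)-c)=\max_z\int_0^z(\psi_j-c),
\]
and $S_j(c)$ is the largest maximizer.

Let $u=1-2^hz_0$ and $B(w)=\min\{z_0,2^{-h}(1-w)_+\}$. Then $S_h=B$ on $(u,\infty)$ and $S_h(u)=(1+\epsilon)z_0$. Measure quantities in units of $z_0$ and the distance $1-w$ in units of $2^hz_0$. With $q=(1+\epsilon)z_0$, equation \eqref{eq:rec} becomes the recursion solved in the proof of Theorem~\ref{thm:free}. So $x_i=1-2^hz_0y_i\ge1/2$ for all $i$.

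Lemma~\ref{lem:class}, applied to $F=S_h$, gives $S_n(1/2)\ge z_0$ for $n\ge h$. By monotonicity in $n$ this holds for all $n$. By Lemma~\ref{lem:spne} every SPNE has demand at least $z_0\ge c_\ell/\ln(1/\zeta)$.

\emph{Step 3:} Consider a pull equilibrium with demand $z>0$. The prices sum to $\psi(z)\le1$, since otherwise a provider could raise its price without losing demand. By raising its price, provider $j$ can earn $z'(p_j+\psi(z')-\psi(z))$ for any $z'<z$. Letting $z'\uparrow z$ gives $p_j\ge z|\psi'(z)|\ge z/2$. Summing over $j$ gives $z\le2/n$.

In the push model $\psi_1$ is strictly decreasing. So $S_1$ is continuous, and providers $2,\dots,n$ face the inverse demand $\psi_1$ in every SPNE. The same argument gives $p_j\ge z|\psi_1'(z)|\ge z$. Hence $z\le1/(n-1)\le2/n$.\qed

\end{document}
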